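# The Cost of Finding the Finest Alphabet Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional automata learning through alphabet refinement looks for a distribution of actions over components that is as fine as the behavior of the system allows. We ask how hard such a distribution is to find, and how long the traces must be that reveal it. Checking one given distribution is known to be PSPACE-complete. We show that the search is much harder, even for an explicitly given deterministic transition system. Deciding whether the system is a parallel composition of components with at most $k$ actions each is EXPSPACE-complete, and so is deciding whether it has a unique finest distribution. For systems with $m$ actions, the least such $k$ is EXPSPACE-hard to approximate within any constant multiple of $\log m$, and NEXP-hard to approximate within $m^{1-\theta}$ for any $\theta>0$. Finally, we construct systems with $m^{O(1)}$ states for which a wrong distribution survives all traces shorter than $2^{2^{\Omega(m)}}$, and this is tight. On these systems, refinement by smallest discrepancies takes at least doubly exponential time, whereas monolithic learning takes polynomial time.

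## 1 Introduction

Active automata learning [Ang87] builds a model of a black-box system from queries. For a concurrent system, one would like the model to show the architecture as well: which components there are, and which actions each takes part in. Henry, Mousavi, Neele and Sammartino [HMNS25] gave an algorithm that discovers this information. It maintains a *distribution*, that is, a set of possibly overlapping component alphabets. When the observations contradict the distribution, it adds a new alphabet, called a *discrepancy*. Their greedy strategy adds a smallest one, so that the components stay small.

The algorithm comes with a termination theorem but no bound on its running time, and its authors leave the efficient search for globally optimal distributions as a challenge. Behind that challenge lies a question that does not depend on any learner. *How hard is it to read the finest architecture off a behavior, and for how long can a wrong architecture look right?*

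One might expect the difficulty to come from the system being a black box, or from its state space being large. We show that it remains when the whole state space is part of the input.

Call the *width* of a system the least $k$ such that its language is that of a parallel composition of components with at most $k$ actions each. For deterministic systems with $m$ actions, our contributions are the following.

- We prove that deciding whether the width is at most $k$ is EXPSPACE-complete, as is deciding whether there is a unique finest distribution. Hardness persists for approximation within any constant multiple of $\log m$. Computing any distribution that cannot be made finer requires exponential space (Theorem 7.2, Corollary 7.3).
- We show that the shortest trace exposing a wrong distribution can have length $2^{2^{\Theta(m)}}$ in a system with $m^{O(1)}$ states. Greedy refinement cannot terminate on our examples without observing such a trace, whichever Teacher and local learners are used (Theorem 7.5, Corollary 7.6).
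- We prove that it is NEXP-hard to distinguish width at most $m^{\theta}$ from width at least $m^{1-\theta}$. Hence no polynomial-time algorithm improves the exponent of the trivial approximation factor $m$. This needs no complexity assumption (Theorem 7.9).

## 2 Related Work

The theory of product languages that underlies [HMNS25] is presented by Mukund [Muk02]. Deciding whether the language of a deterministic automaton is a product over a *given* distribution is PSPACE-complete [HS05, KM17]. Lin et al. [LMWS18] study the lattice of distributions in order to speed up this test. For the related problem of adding a smallest common set of actions to given alphabets so that they decompose the language, NP-hardness is known; see [KM17, Section 4]. We know of no earlier lower bound beyond PSPACE for choosing the alphabets.

A different notion of decomposition keeps the whole alphabet in every factor and asks for fewer *states*. It was introduced by Kupferman and Mosheiff [KuM15], whose "width" counts states. Delb et al. [DOS+26] recently proved the corresponding primality problem EXPSPACE-complete. Our components have fewer *actions* and any number of states, and we do not use their result.

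The closest technique is due to Barceló, Libkin and Reutter [BLR11]. They prove that it is EXPSPACE-complete whether some word matches a regular expression under all valuations of its parameters, and that the shortest such word can be doubly exponentially long. From this line of work we take the idea of letting exponentially many variants of one small automaton check a computation together. Our setting raises two further difficulties. All variants must be projections of one deterministic, prefix-closed behavior, whose other traces must not inflate the width. In addition, for inapproximability, a correct computation must pass the checks of alphabets far larger than those that catch an error.

We also use several standard tools: polynomial fingerprints, the polynomial designs of Nisan and Wigderson [NW94], a variant of the powering construction of Alon et al. [AGHP92], two-prover proof systems [FL92], and unbalanced expanders [GUV09]. Decoding a prover strategy from short lists of answers is familiar from hardness proofs for set cover [LY94].

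## 3 Preliminaries

**Notation and terminology.** A *trace* is a word over a finite alphabet $\Sigma$ of actions, and $\epsilon$ is the empty trace. The *projection* $\sigma|_\Gamma$ erases from $\sigma$ all actions outside $\Gamma$; it extends to languages elementwise. We write $\mathit{Pref}$ for prefix closure and $[n]$ for $\{1,\dots,n\}$. Logarithms are binary, and hardness refers to polynomial-time many-one reductions.

### 3.1 Transition Systems and Distributions

All labeled transition systems (LTSs) are finite and deterministic. The language $\mathcal L(T)$ consists of the traces enabled in the initial state of $T$. We write $n$ for the number of states, $m$ for the number of actions, and $|T|$ for the size of the transition table. Traces in the language are *positive*, and the others are *negative*.

**Definition 3.1 (Valid distribution).** A *distribution* is a set $\Omega$ of subsets of $\Sigma$ whose union is $\Sigma$. It is *valid* for $\mathcal L$, written $\Omega\models\mathcal L$, if there are languages $\mathcal L_\Gamma\subseteq\Gamma^*$ such that
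$$\mathcal L=\{\sigma\in\Sigma^*\mid \sigma|_\Gamma\in\mathcal L_\Gamma\text{ for all }\Gamma\in\Omega\}.$$

One may always take $\mathcal L_\Gamma=\mathcal L|_\Gamma$ [Muk02, Lemma 5.2]. Thus $\Omega\models\mathcal L(T)$ means that $T$ has the language of a parallel composition of LTSs whose alphabets are those in $\Omega$.

**Definition 3.2 (Connectivity preorder [HMNS25]).** We write $\Omega\preccurlyeq\Omega'$ if every alphabet of $\Omega$ is contained in an alphabet of $\Omega'$.

A valid distribution is *minimal* if no valid distribution is strictly below it. It is *least* if it is below every valid distribution. A least distribution is a unique finest architecture, up to alphabets contained in others.

### 3.2 Alphabet Refinement

We need only a few features of the algorithm of [HMNS25, Sections 6 and 7], called the *Orchestrator*.

A *counter-example to $\Omega$* consists of an observed negative trace $\sigma_N$ and, for each $\Gamma\in\Omega$, an observed positive trace $P(\Gamma)$ that agrees with $\sigma_N$ on $\Gamma$. A *discrepancy* for it is a set $\delta\subseteq\Sigma$ such that $\sigma_N|_\delta\ne P(\Gamma)|_\delta$ for all $\Gamma\in\Omega$. This restates the original definition, since two projections differ exactly when they differ in the multiplicity of an action or in the order of two actions.

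The Orchestrator starts from the distribution into singletons and returns only when its hypothesis is correct. Its final distribution is therefore valid. We call a run *greedy* if it changes the distribution only by adding a discrepancy of smallest size for some counter-example, or by deleting an alphabet contained in another.

## 4 Foundation and Overview of the Approach

We first express validity in terms of single traces and derive upper bounds (Section 4.1). We then outline the lower bounds (Section 4.2).

### 4.1 Refutation and Width

**Definition 4.1 (Refutation).** An alphabet $\Gamma$ *refutes* $\sigma$ in $\mathcal L$ if $\sigma|_\Gamma\notin\mathcal L|_\Gamma$. A *witness against* $\Omega$ is a negative trace that no alphabet of $\Omega$ refutes.

Supersets of a refuting alphabet also refute. Taking $\mathcal L_\Gamma=\mathcal L|_\Gamma$ in Definition 3.1 shows that $\Omega$ is valid if and only if there is no witness against it. We use these two facts without further comment.

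**Definition 4.2 (Width).** The width of a distribution is the size of its largest alphabet. The width of a language is the least width of a valid distribution. The width of a negative trace is the least size of an alphabet that refutes it.

For $1\le k\le m$, a language has width at most $k$ exactly when the distribution of all $k$-element alphabets is valid. Equivalently, all its negative traces have width at most $k$.

**Example 4.3.** Let $\mathcal L=\mathit{Pref}\{abe,cde\}$. Among the negative traces whose proper prefixes are positive, all but $e$, $ae$ and $ce$ are refuted by a pair of actions. No pair refutes $e$. The distribution of all pairs becomes valid if we add $\{b,d,e\}$. It also becomes valid if we instead add $\{a,c,e\}$, $\{a,b,e\}$ and $\{c,d,e\}$. So $\mathcal L$ has width 3. A distribution below both of these has width at most 2, so $\mathcal L$ has no least distribution.

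Width is the quantity that greedy refinement optimizes.

**Lemma 4.4.** *Every discrepancy added in a greedy run has size at most the width of some negative trace observed so far. Consequently, the final distribution has the same width as the target language.*

*Proof.* An alphabet that refutes $\sigma_N$ distinguishes it from every positive trace. It is therefore a discrepancy for every counter-example with negative trace $\sigma_N$, which proves the first claim. The second follows because the final distribution is valid and no negative trace has larger width than the language. ∎

**Proposition 4.5.** *If $\Omega\not\models\mathcal L(T)$, there is a witness of length less than $(n+1)^{|\Omega|+1}$. In exponential space, one can compute the width of $\mathcal L(T)$, compute a minimal distribution, and decide whether a least distribution exists.*

*Proof.* The traces that $\Gamma$ does not refute are accepted by a nondeterministic automaton on the states of $T$, all of them accepting. On $a\notin\Gamma$ it stays in place. On $a\in\Gamma$ it follows any path of $T$ with label in $(\Sigma\setminus\Gamma)^*a$. The product of these automata with the $(n+1)$-state automaton for the negative traces accepts exactly the witnesses.

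This gives the length bound. By Savitch's theorem, it also gives a validity test in space polynomial in $|T|$ and $|\Omega|$. A distribution can be stored in $2^m$ bits, so all distributions, and all pairs of them, can be examined in exponential space. ∎

### 4.2 Overview of the Approach

We build systems in which certain negative traces spell out alleged computations. An incorrect computation is refuted by a small alphabet, which depends on where the error is. A correct computation is refuted only by large alphabets. All remaining negative traces have small width.

Section 5 realizes this for automata whose transitions carry *guards*: refuting a trace amounts to observing enough guards to exclude all accepting runs. Section 6 lets a machine with little memory write the input of such an automaton, as a *schedule*. Section 7 obtains the three lower bounds from three such machines.

## 5 From Guarded Automata to Distributions

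**Definition 5.1 (Guarded automaton).** A *guarded automaton* $G$ is a nondeterministic finite automaton with input alphabet $C$ and one initial state, together with a finite set $X$ of *guards*. Each transition $\tau$ reads a letter $\mathrm{in}(\tau)\in C$ and carries $g(\tau)\in X\cup\{\epsilon\}$. Parallel transitions are allowed.

A set $Y\subseteq X$ *cuts* $w\in C^*$ if every accepting run on $w$ uses a guard in $Y$. The least size of such a set is $\mathrm{cut}(w)$, which is $\infty$ if there is none. We call $G$ *proper* if $X$ cuts every word.

### 5.1 Encoding Runs

Fix a proper $G$ and an integer $K\ge1$. Give the transitions distinct numbers $\#\tau=1,2,\dots$. With fresh symbols, let
$$C_0=C\cup\{\mathsf t,\dashv\},\qquad E=\{e_1,\dots,e_K\},\qquad \Sigma=C_0\sqcup X\sqcup E.$$
We call $\mathsf t$ a *tick* and the $e_j$ *pens*. Pen $j$ writes a transition as
$$[\tau]_j=e_j^{\#\tau}\;\mathsf t^{\,j}\;g(\tau)\;\mathsf t^{\,K-j}\;\mathrm{in}(\tau).$$
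For a run $\rho$, let $[\rho]_j$ be the concatenation of the words for its transitions. For $w=a_1\cdots a_\ell\in C^*$, let $\widehat w=\mathsf t^Ka_1\cdots\mathsf t^Ka_\ell$. Define
$$\begin{aligned}
\mathcal L_0&=\mathit{Pref}\{\widehat w\mid w\in C^*\},\\
\mathcal L_j&=\mathit{Pref}\big(\{[\rho]_j\mid\rho\text{ a run from the initial state}\}\cup\{[\rho]_j{\dashv}\mid\rho\text{ an accepting run}\}\big),
\end{aligned}$$
and let $\mathcal L_G=\mathcal L_0\cup\mathcal L_1\cup\dots\cup\mathcal L_K$.

A deterministic LTS for $\mathcal L_G$ can be built in time polynomial in $|G|$ and $K$. The first action selects the branch $j$. For $j\geq1$, the LTS stores the state of $G$ and counts the occurrences of $e_j$ to identify the next transition. It then follows the rest of the word for that transition.

**Lemma 5.2.** *Every trace $\widehat w{\dashv}$ is negative. An alphabet $\Gamma\supseteq C_0$ refutes it in $\mathcal L_G$ if and only if $E\subseteq\Gamma$ or $\Gamma\cap X$ cuts $w$.*

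*Proof.* The positive traces that agree with $\widehat w{\dashv}$ on $C_0$ are the traces $[\rho]_j{\dashv}$, where $\rho$ is an accepting run on $w$. Such a run is nonempty because $G$ is proper. Hence $[\rho]_j{\dashv}$ agrees with $\widehat w{\dashv}$ on $\Gamma$ exactly when $\Gamma$ contains neither $e_j$ nor a guard of $\rho$. This proves the second claim, and $\Gamma=\Sigma$ gives the first. ∎

**Example 5.3.** Let $K=3$, and let $G$ have just two transitions, both reading $a$ from the initial to the accepting state, with guards $x$ and $x'$. The trace $e_1e_1\mathsf t\,x'\mathsf{tt}\,a{\dashv}$ is positive. An alphabet containing $C_0$ refutes $\mathsf{ttt}\,a{\dashv}$ exactly when it contains both guards or all three pens.

The ticks let every guard reveal, by its position, which pen is in use. This keeps the width of the other negative traces small.

**Lemma 5.4.** *Every negative trace of $\mathcal L_G$ that is not of the form $\widehat w{\dashv}$ has width at most $|C_0|+3$.*

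*Proof.* Suppose that no alphabet of size at most $|C_0|+3$ refutes $\sigma$. We show that $\sigma$ is positive or of the form $\widehat w{\dashv}$. If $\sigma\in C_0^*$, this holds because
$$\sigma\in\mathcal L_G|_{C_0}\subseteq\mathcal L_0\cup\{\widehat w{\dashv}\mid w\in C^*\}.$$

Otherwise, fix an occurrence in $\sigma$ of an action $y\notin C_0$. If $y$ is a pen, let $j$ be its index. If $y$ is a guard, let $j\in[K]$ be congruent modulo $K$ to the number of ticks before this occurrence.

In $\mathcal L_i$ with $i\geq 1$, the only pen is $e_i$, and the number of ticks before any guard is congruent to $i$. In $\mathcal L_0$ there are no pens or guards. So every positive trace that agrees with $\sigma$ on $C_0\cup\{y\}$ lies in $\mathcal L_j$.

Put $A=C_0\cup\{e_j\}$. For each $z\in\Sigma$, the alphabet $A\cup\{y,z\}$ does not refute $\sigma$. Hence some $\sigma_z\in\mathcal L_j$ agrees with $\sigma$ on $A\cup\{z\}$.

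Write $\sigma=u_0a_1u_1\cdots a_\ell u_\ell$, with $a_i\in A$ and $u_i\in(\Sigma\setminus A)^*$. Let $g_i=g(\tau)$ if $a_1\cdots a_i$ ends with a maximal block $e_j^{\#\tau}$ followed by exactly $j$ ticks, and let $g_i=\epsilon$ otherwise. The traces of $\mathcal L_j$ with projection $a_1\cdots a_\ell$ on $A$ are precisely
$$g_0a_1g_1\cdots g_{\ell-1}a_\ell\,g',\qquad g'\in\{\epsilon,g_\ell\}.$$

Now compare $\sigma$ with $\sigma_z$, for each $z\notin A$. For $i<\ell$, the action $z$ occurs equally often in $u_i$ and in $g_i$. It occurs at most as often in $u_\ell$ as in $g_\ell$. Each $g_i$ has length at most one, so $u_i=g_i$ for $i<\ell$, and $u_\ell\in\{\epsilon,g_\ell\}$. Thus $\sigma\in\mathcal L_j$. ∎

### 5.2 Forcing a Least Distribution

One more action ties the width to the existence of a least distribution.

**Proposition 5.5.** *Let $G$ be proper, let $c=|C|+3$, and let $k\ge3$ and $K>k+c$. In time polynomial in $|G|$ and $K$, one can construct an LTS $T$ with $|X|+K+c$ actions such that:*

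1. *If $\mathrm{cut}(w)\le k$ for all $w$, then $\mathcal L(T)$ has width $k+c$ and has a least distribution.*
2. *If $\mathrm{cut}(w)\ge K$ for some $w$, then $\mathcal L(T)$ has width at least $K$ and has no least distribution.*
3. *Every negative trace of width greater than $k+c$ has the form $\widehat w{\dashv}$ with $\mathrm{cut}(w)>k$.*

*Proof.* Let $h=k+|C_0|=k+c-1$. With a fresh action $\mathsf s$, let $T$ have the language
$$\mathcal L_G\;\cup\;\mathsf s\,\Sigma^{<h}\;\cup\;\mathsf{ss}\,(\Sigma\cup\{\mathsf s\})^*.$$
This takes $O(h)$ further states. Since $h<K\le|\Sigma|$, the set
$$\Omega_0=\{\Gamma\cup\{\mathsf s\}\mid\Gamma\subseteq\Sigma,\ |\Gamma|=h\}$$
is a distribution of width $k+c$.

An alphabet without $\mathsf s$ refutes nothing, because of the third part of the language. For $\sigma\in\Sigma^*$, the alphabet $\Gamma\cup\{\mathsf s\}$ refutes $\sigma$ in $\mathcal L(T)$ exactly when $\Gamma$ refutes it in $\mathcal L_G$.

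A negative trace containing $\mathsf s$ does not begin with $\mathsf{ss}$, so it has one of two forms.

- It is $\mathsf su$ with $u\in\Sigma^*$ and $|u|\ge h$. Then $\mathsf s$ and the first $h$ actions of $u$ refute it.
- It begins with $a$ or $\mathsf sa$, for some $a\in\Sigma$, and contains a later $\mathsf s$. Then $\{\mathsf s,a\}$ refutes it.

Together with Lemmas 5.2 and 5.4, this shows that every witness against $\Omega_0$ has the form $\widehat w{\dashv}$ with $\mathrm{cut}(w)>k$. This proves (3).

Under the hypothesis of (1), it follows that $\Omega_0$ is valid. For distinct $a_1,\dots,a_h\in\Sigma$, the trace $\mathsf sa_1\cdots a_h$ is negative, and deleting any $a_i$ makes it positive. An alphabet refuting it must therefore contain $\mathsf s$ and every $a_i$. So $\Omega_0$ is below every valid distribution, which proves (1).

For (2), let $\mathrm{cut}(w)\geq K$ and let $\Gamma$ refute $\widehat w{\dashv}$. Then $\Gamma\cup C_0$ refutes it too. By Lemma 5.2, either $E\subseteq\Gamma$ or $\Gamma\cap X$ cuts $w$, so $|\Gamma|\ge K$. The same lemma and properness show that both
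$$\Omega_0\cup\{C_0\cup\{\mathsf s\}\cup E\}\qquad\text{and}\qquad\Omega_0\cup\{C_0\cup\{\mathsf s\}\cup X\}$$
are valid. A distribution below both has width at most $k+c<K$, so it is not valid. ∎

## 6 Schedules and Their Generators

We now replace guarded automata by objects that are easier to program.

**Definition 6.1 (Schedule).** Fix a set $X$ of guards and a set of $B\ge1$ *lanes*. A *demand* is a pair $(f,Z)$ of a lane $f$ and a set $Z\subseteq X$. A *round* is a set of demands, and a *schedule* is a sequence of rounds $R_0,\dots,R_\ell$ with $\ell\ge1$.

A set $Y\subseteq X$ *blocks* a round if, for every lane $f$, the round contains a demand $(f,Z)$ with $Z\subseteq Y$. The *cost* of a schedule is the least size of a set that blocks one of its rounds, or $\infty$ if there is none.

A schedule is written over a fixed alphabet as $\ell$ *segments*, each ended by a delimiter. Segment $i$ is a list of records $(b,f,Z)$ with $b\in\{0,1\}$. Such a record puts the demand $(f,Z)$ into round $R_{i-1+b}$. Lanes and guards are named in binary, sets are given as lists, and records may be repeated. Round $R_i$ thus collects demands from segments $i$ and $i+1$.

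**Definition 6.2 (Generator).** A *generator* is a nondeterministic Turing machine with one tape and a write-only output. On the inputs considered, each of its accepting computations prints a schedule. These are the schedules it *generates*.

**Proposition 6.3.** *For every generator $M$ there is a constant $c$ with the following property. Let $k\ge3$ and $K>k+c$. Suppose that, on a given input, $M$ uses at most $k$ tape cells and generates schedules with $B$ lanes and guards in $X$. Then one can construct, in time polynomial in $B$, $|X|$ and $K$, an LTS $T$ with $K\le m\le|X|+4K$ such that:*

1. *If all generated schedules cost at most $k$, then $\mathcal L(T)$ has width $k+c$ and has a least distribution.*
2. *If some generated schedule costs at least $K$, then $\mathcal L(T)$ has width at least $K$ and has no least distribution.*
3. *Every negative trace of width greater than $k+c$ is at least as long as some generated schedule of cost greater than $k$.*

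*Proof.* We construct a guarded automaton in three steps.

*Reading a schedule.* We first define a guarded automaton $H$ of size polynomial in $B$ and $|X|$. It guesses a lane $f_i$ for each round $R_i$. While reading segment $i$, it stores only $f_{i-1}$ and $f_i$. It skips a record $(b,f,Z)$ if $f\ne f_{i-1+b}$. Otherwise it must choose one listed $x\in Z$ and, at the end of the name of $x$, take a transition with guard $x$. No other transition has a guard.

An accepting run avoiding $Y$ exists exactly when each round has a lane $f$ whose demands $(f,Z)$ all satisfy $Z\not\subseteq Y$. So $Y$ cuts a written schedule exactly when it blocks one of its rounds.

*Reading a computation.* Write the configurations of $M$ as words of length $k$ over a fixed alphabet $\Lambda$. A *transcript* is a word
$$\triangleright\,\langle\chi_1,\chi_1'\rangle\,o_1\cdots\langle\chi_r,\chi_r'\rangle\,o_r,$$
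where $\langle\chi,\chi'\rangle$ is the two-track word over $\Lambda^2$ and each $o_i$ is an output symbol or a blank. We require that $\chi_1$ is initial, that $\chi_r'$ is accepting, and that $M$ can move from $\chi_i$ to $\chi_i'$ while printing $o_i$. A move changes a configuration only near the head, so a deterministic automaton with $O(k)$ states recognizes transcripts.

A transcript is *genuine* if $\chi_i'=\chi_{i+1}$ for all $i<r$. The alphabet $C$ of transcripts depends only on $M$. Let $c=|C|+3$.

Choose a prime $p$ with $K\le p\le2K$. Since $p>c>|\Lambda|$, we may regard $\Lambda$ as a subset of $\mathbb F_p$. A configuration $\chi$ then lists the coefficients of a polynomial of degree less than $k$, whose value at $\xi$ we denote by $\chi(\xi)$. For $\xi\in\mathbb F_p$, let $D_\xi$ accept the transcripts with $\chi_i'(\xi)=\chi_{i+1}(\xi)$ for all $i<r$. By Horner's rule, $O(kp^3)$ states suffice.

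*Combining the two.* The automaton $G$ has guards $X\sqcup\mathbb F_p$. On reading $\triangleright$, it chooses $\xi$ by a transition with guard $\xi$. It then simulates $D_\xi$, feeds the non-blank symbols $o_i$ to $H$, and accepts if both accept. The first transition makes $G$ proper. There are three kinds of input $w$.

- If $w$ is not a transcript, then $\mathrm{cut}(w)=0$.
- If $w$ is a transcript with $\chi_i'\ne\chi_{i+1}$ for some $i$, then the roots of the nonzero polynomial $\chi_i'-\chi_{i+1}$ cut $w$. So $\mathrm{cut}(w)<k$.
- If $w$ is genuine, then $Y$ cuts $w$ exactly when $\mathbb F_p\subseteq Y$ or $Y\cap X$ blocks a round of the printed schedule. So $\mathrm{cut}(w)$ is the minimum of $p$ and the cost of that schedule.

Apply Proposition 5.5 to $G$. The number of actions is $|X|+p+K+c\le|X|+4K$. Claims (1) and (2) follow from the three cases. For (3), note that $\mathrm{cut}(w)>k$ can hold only in the last case, where $\widehat w$ is at least as long as the printed schedule. ∎

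## 7 The Lower Bounds

We first describe a generator that simulates exponential space (Section 7.1). Two choices of its parameters give EXPSPACE-hardness (Section 7.2) and long witnesses (Section 7.3). A different generator gives the polynomial gap (Section 7.4).

### 7.1 Simulating Exponential Space

Fix a deterministic one-tape Turing machine $N$ that makes at least one move. Encode each tape cell, including the head position and state, in $b_N$ bits, where $b_N$ is a power of two. On a tape of $2^d/b_N$ cells with marked ends, a configuration is then a map $y\colon\{0,1\}^d\to\{0,1\}$. We call the elements of $\{0,1\}^d$ *addresses*.

Suppose that each lane is also a function $f\colon\{0,1\}^d\to\{0,1\}$, and that each address $a$ has a set $Z_a\subseteq X$. We call these data a *$(t,k,K)$-layout* if:

- every map from at most $t$ addresses to $\{0,1\}$ is the restriction of a lane;
- every $Z_a$ has at most $k$ elements;
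- the sets of any $t+1$ distinct addresses have a union of size at least $K$.

To print segment $i$, the generator guesses two configurations $y_i$ and $y_i'$, cell by cell. Using a window of constant size, it checks that they are well formed and that $y_i'$ is the successor of $y_i$. For each address $a$ and each lane $f$, it prints
$$(0,f,Z_a)\ \text{ if } f(a)\ne y_i(a),\qquad\qquad(1,f,Z_a)\ \text{ if } f(a)\ne y_i'(a).$$
It checks that $y_1$ is initial, and it accepts after a segment in which $y_i'$ is accepting. It stores neither the configurations nor the number $i$.

An accepting computation of the generator is *faithful* if $y_i'=y_{i+1}$ for all consecutive segments. A faithful computation exists exactly when $N$ accepts, and it has one segment for each move of $N$.

**Lemma 7.1.** *With a $(t,k,K)$-layout, an unfaithful computation prints a schedule of cost at most $k$, and a faithful one prints a schedule of cost at least $K$.*

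*Proof.* Suppose that $y_i'(a)\ne y_{i+1}(a)$. Every lane differs at $a$ from one of these two values. So $R_i$ contains $(f,Z_a)$ for every $f$, and $Z_a$ blocks it.

In a faithful computation, each round has the form $\{(f,Z_a)\mid f(a)\ne y(a)\}$ for a single configuration $y$. If $|Y|<K$, then $Z_a\subseteq Y$ for at most $t$ addresses $a$. Some lane agrees with $y$ on all of these. None of the demands of that lane has its set inside $Y$, so $Y$ does not block the round. ∎

### 7.2 Optimal Distributions

**Theorem 7.2.** *Let $\gamma\ge1$ be a constant. Given an LTS $T$ and an integer $k$, it is EXPSPACE-hard to distinguish the following cases:*

1. *$\mathcal L(T)$ has width $k$ and has a least distribution.*
2. *$\mathcal L(T)$ has width greater than $\gamma k\log m$ and has no least distribution.*

*Proof.* Let $N$ decide a language in EXPSPACE, and let $z$ be its input. Choose $d\ge|z|$, polynomial in $|z|$, such that the computation fits on the tape described above. We may assume that $d$ exceeds any given constant. The layout depends on an integer $t\le d$ and a prime $p$ with $d^3\le p\le2^d$, both fixed below.

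*Guards.* An address $a$ lists the coefficients of a polynomial $P_a$ over $\mathbb F_p$ of degree less than $d$. Let $X=\mathbb F_p^2$ and
$$Z_a=\{(\xi,P_a(\xi))\mid\xi\in\mathbb F_p\}.$$
Each $Z_a$ has $p$ elements, and two of these sets share fewer than $d$. The union of $t+1$ of them therefore has size at least $(t+1)p-\binom{t+1}2d\ge tp$.

*Lanes.* Let $r=t+\lceil\log p\rceil$, and identify the field $\mathbb F_{2^r}$ with the vector space $\mathbb F_2^r$. For $\xi\in\mathbb F_p$ and $\eta,u\in\mathbb F_{2^r}$, there is a lane
$$a\mapsto\langle u,\eta^{P_a(\xi)}\rangle,$$
where the exponent is read in $\{0,\dots,p-1\}$ and the inner product is over $\mathbb F_2$. Thus $B=p\,4^r$.

Consider at most $t$ addresses. Since $\binom t2d<p$, some $\xi$ gives them distinct exponents. There are fewer than $2^t$ nonempty sums of the corresponding monomials. Each is a nonzero polynomial with fewer than $p$ roots. As $2^tp\le2^r$, some $\eta$ is a root of none of them. The vectors $\eta^{P_a(\xi)}$ are then linearly independent over $\mathbb F_2$, so a suitable $u$ gives any prescribed values. We have a $(t,p,tp)$-layout.

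*Parameters.* The generator receives $z$, $d$, $t$ and $p$ as input. It only enumerates, and does arithmetic on, objects of $O(d)$ bits. It therefore uses at most $d^\kappa$ cells, for an integer constant $\kappa\ge3$ that does not depend on $t$ or $p$.

Choose $d^\kappa\le p\le2d^\kappa$ and $t=\lceil7\gamma\kappa\log d\rceil$. For large $d$ these meet the constraints above, and $B$ is polynomial in $d$. Proposition 6.3, with space bound $p$ and $K=tp$, yields an LTS $T$ in polynomial time. We output $T$ and $k=p+c$.

If $N$ rejects $z$, all accepting computations of the generator are unfaithful. By Lemma 7.1, we are in case (1). If $N$ accepts $z$, the width is at least $tp$ and there is no least distribution. For large $d$ we have $k\le2p$ and $m\le p^2+4tp\le d^{3\kappa}$. Hence
$$\gamma k\log m\le6\gamma\kappa\,p\log d<tp,$$
and we are in case (2). ∎

**Corollary 7.3.** *Deciding whether $\mathcal L(T)$ has width at most $k$ is EXPSPACE-complete, and so is deciding whether it has a least distribution.*

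*Moreover, consider an algorithm that always prints a minimal distribution of $\mathcal L(T)$, or always prints a valid distribution whose width is within a factor $\gamma\log m$ of the optimum. It uses $2^{|T|^{\Omega(1)}}$ work space on infinitely many inputs, not counting its output. It does not run in exponential time unless EXP = EXPSPACE.*

*Proof.* Completeness follows from Proposition 4.5 and Theorem 7.2, since EXPSPACE is closed under complement.

In case (1) of the theorem, every minimal distribution is equivalent to the least one and has width $k$. For either kind of algorithm, the printed distribution therefore has width at most $\gamma k\log m$ in case (1), and larger width in case (2). The size of the largest printed alphabet can be tracked without storing the output. So the algorithm solves an EXPSPACE-hard problem with polynomial overhead. This gives the claim about time, and the space hierarchy theorem gives the claim about space. ∎

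The corollary is not tied to width as an objective. It applies to every notion of optimality that prefers a valid distribution to all strictly more connecting ones, because every optimum is then minimal.

**Remark 7.4.** If a least distribution is promised to exist, it can be printed in polynomial space. Indeed, a set $\Gamma$ with $|\Gamma|\ge2$ lies inside an alphabet of every valid distribution exactly when $\{\Sigma\setminus\{a\}\mid a\in\Gamma\}$ is invalid. This test involves at most $m$ alphabets. The sets that pass it, together with the singletons, form the only candidate up to equivalence. The hard part is deciding whether this candidate is valid.

### 7.3 The Length of Counter-examples

**Theorem 7.5.** *For all large $d$, there are an LTS $T_d$ with $m=\Theta(d)$ actions and $m^{O(1)}$ states, and an integer $k_d<m$, with the following property. The distribution of all $k_d$-element alphabets is invalid for $\mathcal L(T_d)$, but every witness against it has length at least $2^{2^{\Omega(m)}}$.*

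*Proof.* Let $N$ run a binary counter between its end markers and accept on overflow. It makes at least $2^{2^d/b_N-2}$ moves.

Take the two constant functions as lanes. For an integer $q$, let
$$X=[d]\times\{0,1\}\times[q],\qquad Z_a=\{(i,a_i,j)\mid i\in[d],\ j\in[q]\}.$$
This is a $(1,qd,qd+q)$-layout.

The generator receives $d$ and $q$ as input and uses $O(d+\log q)$ cells. Its constant $c$ from Proposition 6.3 does not depend on $q$. Fix a constant $q>c$ so large that the generator uses at most $qd$ cells. Apply the proposition with $k=qd$ and $K=qd+q$. The resulting LTS $T_d$ has $\Theta(d)$ actions and $d^{O(1)}$ states. Put $k_d=qd+c$.

Since $N$ accepts, the width of $\mathcal L(T_d)$ is at least $K>k_d$. So the distribution is invalid. A witness against it has width greater than $k_d$, and is therefore at least as long as a generated schedule of cost greater than $qd$. By Lemma 7.1, that schedule comes from a faithful computation. It has one segment for each move of $N$. ∎

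The bound is tight up to the constant in the top exponent. When $n=m^{O(1)}$, Proposition 4.5 gives a witness of length $2^{2^{O(m)}}$ against every invalid distribution.

**Corollary 7.6.** *Every terminating greedy run of the Orchestrator on $T_d$ observes a trace of length at least $2^{2^{\Omega(m)}}$. This holds for every Teacher, all local learners, and all choices among counter-examples and smallest discrepancies.*

*Proof.* The final distribution is valid, so it contains an alphabet with more than $k_d$ actions. By Lemma 4.4, the run has observed a negative trace of width greater than $k_d$. Such a trace is a witness as in Theorem 7.5. ∎

By contrast, given shortest counter-examples, Angluin's algorithm [Ang87] learns $T_d$ as a single automaton in time polynomial in $m$.

### 7.4 Approximating the Width

To widen the gap from logarithmic to almost linear, we use two published results.

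**Fact 7.7 (Feige and Lovász [FL92]).** *Every language in NEXP has a polynomial-time verifier of the following form. From the input $z$ and a random string $\omega$, it computes two questions $v_1(\omega)$ and $v_2(\omega)$. It then accepts or rejects a pair of answers. A strategy assigns an answer to each question. If $z$ is in the language, some strategy is accepted for all $\omega$. Otherwise, every strategy is accepted with probability at most $2^{-|z|}$.*

Random strings, questions and answers are bit strings of fixed polynomial lengths. Each question includes the name of the prover it is sent to, so $v_1(\omega)\ne v_2(\omega)$.

**Fact 7.8 (Guruswami, Umans and Vadhan [GUV09]).** *Fix $\alpha>0$. For all $d$ and $2\le B\le2^d$, there are an integer $D\le d^{O(1)}$, a set $X$ with $|X|\le D^2B^{1+\alpha}$, and sets $Z_a\subseteq X$ for $a\in\{0,1\}^d$, with the following properties. Each $Z_a$ has at most $D$ elements and is computable in time $d^{O(1)}$. The sets of any $B$ distinct indices have a union of size at least $DB/2$. The implied constants depend only on $\alpha$.*

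**Theorem 7.9.** *For every constant $0<\theta<1/2$, it is NEXP-hard to distinguish LTSs of width at least $m^{1-\theta}$ from LTSs of width at most $m^\theta$. Consequently, for every $\theta>0$, no polynomial-time algorithm approximates the width within a factor $m^{1-\theta}$.*

*Proof.* Fix a language in NEXP and its verifier from Fact 7.7. Let $z$ be an input of length $\nu$, which we may assume to be large. Let $B=2^r$, with $1\le r\le\nu$ chosen below. The lanes are the vectors in $\mathbb F_2^r$.

An address is now a pair $(v,\psi)$, where $v$ is a question and $\psi$ is an affine map over $\mathbb F_2$ from answers to lanes. Encode addresses in $d\ge\nu$ bits, where $d$ is a polynomial in $\nu$ that does not depend on $r$. Take the sets $Z_{(v,\psi)}$ from Fact 7.8, with $\alpha=\theta/2$.

*The generator.* It prints a single segment. For each random string $\omega$ in turn, it guesses answers $\beta_1,\beta_2$ and rejects unless the verifier accepts them. For $i=1,2$ and every $\psi$, it then prints the record
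$$\big(1,\ \psi(\beta_i),\ Z_{(v_i(\omega),\psi)}\big).$$
It accepts after the last $\omega$. Round $R_0$ is empty, so only $R_1$ can be blocked.

There is an integer constant $\kappa$, independent of $r$, such that $k=\nu^\kappa$ bounds both $D$ and the space used by the generator. Let $B$ be the least power of two with $k\le B^{\theta/5}$, and let $K=B/2$. Then $B$ is polynomial in $\nu$. In particular, $r\le\nu$ and $B^4<2^\nu$ for large $\nu$.

*If $z$ is in the language.* Let the generator follow a strategy $\pi$ that is always accepted. Each address $(v,\psi)$ is then used with only one lane, namely $\psi(\pi(v))$. A set blocking $R_1$ must therefore contain the sets of $B$ distinct addresses. By Fact 7.8, the cost is at least $K$.

*If $z$ is not in the language.* Consider any accepting computation of the generator. Let $S_v$ be the set of answers it guessed for question $v$.

Suppose that $|S_v|\le B^2$ for all $v$. For each question that occurs, choose an answer from $S_v$ uniformly and independently. For each $\omega$, the pair guessed by the generator is chosen with probability at least $B^{-4}$. So some strategy is accepted with probability at least $B^{-4}>2^{-\nu}$, a contradiction. Hence $|S_v|>B^2$ for some $v$.

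For a uniformly random affine map $\psi$, the values $\psi(\beta)$ with $\beta\in S_v$ are uniform and pairwise independent. The number of them equal to a given lane has mean $\mu=|S_v|/B>B$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $1/\mu<1/B$. By the union bound, some $\psi$ maps $S_v$ onto all $B$ lanes. The set $Z_{(v,\psi)}$ then blocks $R_1$, so the cost is at most $D\le k$.

*The gap.* For large $\nu$ we have $k+c\le K^\theta<K$, so Proposition 6.3 applies. In polynomial time it gives an LTS whose width is at least $K$ in the first case and equals $k+c$ in the second. For large $\nu$,
$$K\le m\le k^2B^{1+\theta/2}+2B\le3B^{1+9\theta/10}\le K^{1+\theta}.$$
Thus $k+c\le m^\theta$ and $K\ge m^{1/(1+\theta)}\ge m^{1-\theta}$, which proves hardness.

Finally, for small $\theta$, an approximation within $m^{1-\theta}$ would distinguish the two cases for the parameter $\theta/3$. It cannot run in polynomial time, because P ≠ NEXP by the time hierarchy theorem. ∎

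## 8 Conclusion

We determined the complexity of finding the finest distribution of an explicitly given deterministic system. Deciding its width and deciding its uniqueness are both EXPSPACE-complete. No polynomial-time algorithm approximates the width within $m^{1-\theta}$, and the evidence against a wrong distribution can be doubly exponentially long. The search for globally optimal distributions proposed in [HMNS25] therefore has no efficient solution in general.

These are worst-case results, and they do not conflict with the query savings measured in [HMNS25]. They rely on distributions with exponentially many alphabets, which the definitions and the greedy strategy both permit. If the number of components is bounded by a number given in unary, the test in Proposition 4.5 finds the best width in polynomial space. Corollary 7.6 also does not cover runs that merge components, as the implementation of [HMNS25] sometimes does. It shows that some such departure from the greedy strategy is necessary to avoid doubly exponential traces.

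Two questions remain open. The first is the exact complexity of approximating the width within polynomial factors, where we have NEXP-hardness and an EXPSPACE upper bound. The second is whether natural, efficiently testable conditions guarantee a least distribution, which Remark 7.4 would then compute in polynomial space.
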